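# Worst-Case Complexity of the Diagonal Proximal Quasi-Newton Method over the Stiefel Manifold: The Role of the Smaller Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension-free iteration complexity of ManPQN, the proximal quasi-Newton method of Wang and Yang for composite optimization over the Stiefel manifold, with the polar retraction. The method combines the diagonal of a damped LBFGS matrix of memory $p$ with a nonmonotone line search of memory $m$. Let $L\ge1$ bound the Lipschitz constants of the problem relative to the initial LBFGS matrix, let $\Delta$ bound the initial optimality gap, and put $\ell=\min\{m,p\}$. The known bound for reaching an $\epsilon$-stationary point is of order $(m+1)(CL)^{4p+1}\Delta\epsilon^{-2}$. We show that an exponential factor is unavoidable. If $\ell\ge4$, $L$ is large, $\Delta\le L$ and $\epsilon$ is small, then some problem, of dimension depending on $\epsilon$, takes at least $(m+1)(cL)^{2\ell-6}\Delta\epsilon^{-2}$ iterations. For small $\epsilon$ we also prove an upper bound of order $(m+1)p^2(CL)^{2\ell+5}\Delta\epsilon^{-2}$. Hence the best exponent of $L$ is $2\min\{m,p\}+O(1)$. If the stopping test uses the optimality residual, it is $\min\{m,p\}+O(1)$.

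## 1 Introduction

This paper concerns the problem
$$\min_X\ F(X):=f(X)+h(X)\quad\text{s.t.}\quad X\in\mathcal M:=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1.1}$$
where $f$ has a Lipschitz gradient and $h$ is convex. Sparse PCA and compressed modes are standard examples.

Chen et al. [5] solve (1.1) by the proximal gradient method ManPG. Wang and Yang [14] replace its scalar metric by the diagonal of a damped LBFGS matrix built from the last $p$ steps. They choose the stepsize by the nonmonotone rule of Grippo et al. [8], which compares a trial value with the largest of the last $m+1$ objective values. The resulting method, ManPQN, is usually faster than ManPG in their experiments.

Its guarantee is much weaker. In the normalization of section 3, [14, Corollary 4.1] gives
$$O\big((m+1)L(8L+5)^{4p}\Delta\epsilon^{-2}\big)\tag{1.2}$$
iterations, against $O((m+1)L\Delta\epsilon^{-2})$ for the identity metric. The exponential factor comes from a uniform estimate of the smallest eigenvalue of the LBFGS matrix.

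Such estimates are common. They occur for the damped method of Wang et al. [16], for the regularized successor of ManPQN [15, Theorem 3.3], and in Li's recent analysis of safeguarded LBFGS [11]. For full-memory BFGS, Powell [12] and Byrd and Nocedal [2] control the matrices on average through their determinants. Jin et al. [10] and Rodomanov [13] turn this idea into complexity bounds on strongly convex problems. None of these results decides whether the factor in (1.2) is a real cost. For that, an actual run must keep producing exponentially bad metrics and keep losing its progress to them.

We show that this can happen, and we determine the exponent up to an additive constant. Put $\ell=\min\{m,p\}$. Let $\nu=2$ refer to the stopping test of [14]. Let $\nu=1$ refer to the test on the optimality residual, which is the gradient norm when $h=0$. For $\ell\ge4$, large $L$, $\Delta\le L$ and sufficiently small $\epsilon$, the worst-case number of iterations over all dimensions lies between
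$$(m+1)(cL)^{\nu(\ell-3)}\frac{\Delta}{\epsilon^{2}}\qquad\text{and}\qquad(m+1)p^2(CL)^{\nu\ell+5}\frac{\Delta}{\epsilon^{2}},\tag{1.3}$$
where $c$ and $C$ depend only on the line search constants. So the exponent $4p$ in (1.2) can be lowered to about $2\min\{m,p\}$ and no further. For the values $m=10$, $p=5$ used in [14], the lower bound with $\nu=2$ has order $L^4\Delta\epsilon^{-2}$. We know of no earlier lower bound that exhibits this interaction of the two memories.

As in the examples of Dai [6] and Cartis et al. [4], we prescribe a run and then interpolate a function. As in Carmon et al. [3], the dimension grows as $\epsilon$ decreases. The upper bound adapts the determinant idea of [2, 12].

Section 2 fixes notation. Section 3 recalls ManPQN and studies its matrices. Section 4 proves the two bounds, and section 5 lists the remaining questions.

## 2 Notations and Preliminaries

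We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, $\|V\|^2=\langle V,V\rangle$ and $\|V\|_B^2=\langle V,BV\rangle$. The projection onto the tangent space $\mathrm T_X\mathcal M$ is $P_XZ=Z-\frac12X(X^\top Z+Z^\top X)$, and $\operatorname{grad}f(X)=P_X\nabla f(X)$. We use the polar retraction $\mathbf R_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}$, as do the experiments in [14]. For all $\xi\in\mathrm T_X\mathcal M$ it satisfies [9]
$$\|\mathbf R_X(\xi)-X\|\le\|\xi\|,\qquad\|\mathbf R_X(\xi)-X-\xi\|\le\tfrac12\|\xi\|^2.\tag{2.1}$$

**Definition 2.1.** Let $L\ge1$ and $\Delta>0$. The class $\mathcal P(L,\Delta)$ consists of the problems (1.1) of any dimension, with an initial point $X_0$, such that:

1. $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le L$ on $\mathcal M$;
2. $h$ is convex and $L$-Lipschitz;
3. $F(X_0)-\min_{\mathcal M}F\le\Delta$.

The next result goes back to Wells [17]. The statement about the minimum is due to Drori and Shamir [7]. We quote it from [1, Theorem 1].

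**Proposition 2.1.** *Let finitely many triples $(z_i,g_i,f_i)$ satisfy*
$$\frac{\|g_i-g_j\|^2}{2\bar L}-\frac{\bar L}4\Big\|z_i-z_j-\frac{g_i-g_j}{\bar L}\Big\|^2\le f_i-f_j-\langle g_j,z_i-z_j\rangle\quad\forall i,j.$$
*Then there is a function $f$ with $\bar L$-Lipschitz gradient such that $f(z_i)=f_i$, $\nabla f(z_i)=g_i$ and $\min f=\min_i\{f_i-\|g_i\|^2/(2\bar L)\}$.*

The hypothesis holds with $\bar L=7\Lambda$ whenever
$$\|g_i-g_j\|\le\Lambda\|z_i-z_j\|,\qquad|f_i-f_j-\langle g_j,z_i-z_j\rangle|\le\Lambda\|z_i-z_j\|^2,\tag{2.2}$$
because its left side is then at most $(\frac1{14}-\frac97)\Lambda\|z_i-z_j\|^2$.

## 3 The Proximal Quasi-Newton Method

### 3.1 The ManPQN Algorithm

Fix $\sigma,\gamma\in(0,1)$ and integers $m\ge0$, $p\ge1$. In [14] the LBFGS recursion starts from $\delta I$. We take $\delta=1$. Other values reduce to this one on dividing $F$ by $\delta$, provided that the first iteration also uses $\delta I$.

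Let $g_k=\operatorname{grad}f(X_k)$, $s_k=X_{k+1}-X_k$ and $y_k=g_{k+1}-g_k$. If $\langle s_k,y_k\rangle\ge\frac14\|s_k\|^2$, put $\bar y_k=y_k$. Otherwise let $\bar y_k$ be the convex combination of $y_k$ and $s_k$ with $\langle s_k,\bar y_k\rangle=\frac14\|s_k\|^2$. Write $\tau_k=\langle s_k,\bar y_k\rangle$. The matrix $B_k$ is obtained from $I_n$ by the updates
$$B\mapsto\Phi_{s_j}(B)+\frac{\bar y_j\bar y_j^\top}{\tau_j},\qquad\Phi_s(B):=B-\frac{Bss^\top B}{\|s\|_B^2},\tag{3.1}$$
for $j=\max\{0,k-p\},\dots,k-1$. With $D_k=\operatorname{diag}B_k$, the direction is
$$V_k=\mathop{\arg\min}_{V\in\mathrm T_{X_k}\mathcal M}\ \langle\nabla f(X_k),V\rangle+\tfrac12\|V\|_{D_k}^2+h(X_k+V).\tag{3.2}$$
Let $F_k=F(X_k)$ and $F_{l(k)}=\max\{F_j:\max\{0,k-m\}\le j\le k\}$. The stepsize $\alpha_k$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(\mathbf R_{X_k}(\alpha V_k))\le F_{l(k)}-\tfrac\sigma2\alpha\|V_k\|_{D_k}^2,\tag{3.3}$$
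and $X_{k+1}=\mathbf R_{X_k}(\alpha_kV_k)$. The sequence $F_{l(k)}$ is nonincreasing.

**Definition 3.1.** Let $N_2(\epsilon)$ be the first $k$ with $\|V_k\|\le\epsilon$. Let $N_1(\epsilon)$ be the first $k$ with $\|P_{X_k}D_kV_k\|\le\epsilon$.

The first test is the one in [14]. The second measures the residual in the optimality condition
$$-P_{X_k}D_kV_k\in g_k+P_{X_k}\partial h(X_k+V_k).$$
This condition implies $\langle\nabla f(X_k),V_k\rangle+h(X_k+V_k)-h(X_k)\le-\|V_k\|_{D_k}^2$. As in the proof of [14, Lemma 4.2], convexity of $h$ and (2.1) then give
$$F(\mathbf R_{X_k}(\alpha V_k))\le F_k-\alpha\|V_k\|_{D_k}^2+2L\alpha^2\|V_k\|^2\qquad(0\le\alpha\le1)\tag{3.4}$$
on $\mathcal P(L,\Delta)$. Since $\|(P_X-P_{X'})Z\|\le2\|X-X'\|\|Z\|$, we also have
$$\tau_k\ge\tfrac14\|s_k\|^2,\qquad\|\bar y_k\|\le3L\|s_k\|.\tag{3.5}$$

### 3.2 The Damped LBFGS Matrices

The proof of [14, Lemma 3.1] uses the usual inverse BFGS formula, which does not invert (3.1) when $r\ge2$. For $B=s=\bar y=I_2$, the update gives $I_2$ and that formula gives $\frac34I_2$. We therefore work with (3.1) directly.

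**Lemma 3.1.** *Let $s\ne0$ and $0\prec Q\preceq B$. Then $0\preceq\Phi_s(Q)\preceq\Phi_s(B)$, and for every $W\in\mathbb R^{n\times r}$,*
$$\det\big(\Phi_s(Q)+WW^\top\big)\ge\frac{\langle s,W\rangle^2}{8\|s\|_Q^2}\det Q.$$

*Proof.* Minimizing first in $t$ shows that
$$x^\top\Phi_s(B)x=\min\{\|xu^\top-ts\|_B^2:\ u\in\mathbb R^r,\ \|u\|=1,\ t\in\mathbb R\}.\tag{3.6}$$
This proves the first assertion.

For the second, a congruence and a scaling reduce the claim to $Q=I$ and $ss^\top=\operatorname{diag}(\varsigma_i)$, with $\varsigma_1\ge\varsigma_2\ge\cdots\ge0$ and $\sum_i\varsigma_i=1$. Let $W_i$ be the rows of $W$ and put $\pi_i=\prod_{j\ne i}(1-\varsigma_j)$. Expand the determinant in the principal minors of $WW^\top$. All terms are nonnegative, so it is at least $\sum_i\pi_i\|W_i\|^2$.

Since $1-t\ge4^{-t}$ on $[0,\frac12]$, we have $\pi_1\ge\frac14$ and $\pi_i\ge\frac14(1-\varsigma_1)$ for $i\ge2$. Hence $\sum_{\varsigma_i>0}\varsigma_i/\pi_i\le8$. By the Cauchy–Schwarz inequality,
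$$\langle s,W\rangle^2\le\Big(\sum_i\sqrt{\varsigma_i}\,\|W_i\|\Big)^2\le8\sum_i\pi_i\|W_i\|^2.\qquad\square$$

From now on,
$$A=(80L)^2,\qquad\kappa_1=A^{-p},\qquad\kappa_2=37pL^2.$$
The next lemma constructs one sequence that lies below the matrices of all later LBFGS windows.

**Lemma 3.2.** *Suppose the pairs $(s_j,\bar y_j)$ satisfy (3.5) and $s_j\neq0$.*

1. *For each integer $a\ge0$ there are matrices $0\prec Q_j\preceq I$, $j\ge a$, such that $Q_j\preceq B_j$ whenever $a\le\max\{0,j-p\}$, and*
$$\prod_{j=a}^k\frac{\|s_j\|_{Q_j}^2}{\|s_j\|^2}\ge A^{-(k-a+1)}\qquad(k\ge a).$$
2. *Every matrix in the recursion (3.1) lies between $\kappa_1I$ and $\kappa_2I$.*
3. *If $0\preceq Q\preceq I$ and $Q\preceq B_k$, then $Q\preceq4pD_k$.*

*Proof.* (1) Put $Q_a=I$, $W_j=\bar y_j/(2\|\bar y_j\|)$ and $\widetilde Q_j=\Phi_{s_j}(Q_j)+W_jW_j^\top$. Obtain $Q_{j+1}$ from $\widetilde Q_j$ by lowering to $1$ all eigenvalues that exceed $1$. Since $\widetilde Q_j\preceq I+W_jW_j^\top$, this divides the determinant by at most $\exp(1/4)$. By (3.5), $\langle s_j,W_j\rangle\ge\|s_j\|/(24L)$. Lemma 3.1 gives
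$$\det Q_{j+1}\ge A^{-1}\frac{\|s_j\|^2}{\|s_j\|_{Q_j}^2}\det Q_j.\tag{3.7}$$
Thus $Q_{j+1}\succ0$, and the product bound follows from $\det Q_{k+1}\le1$.

Next, $\tau_j^2\le\|s_j\|^2\|\bar y_j\|^2\le4\tau_j\|\bar y_j\|^2$, so $W_jW_j^\top\preceq\bar y_j\bar y_j^\top/\tau_j$. A recursion (3.1) started at an index $i\ge a$ begins with $I\succeq Q_i$. By Lemma 3.1 it stays above the sequence $Q_j$.

(2) Take $a=\max\{0,k-p\}$. By (3.7), $\det Q_j\ge A^{-p}$ for $a\le j\le k$. As $Q_j\preceq I$, this gives $Q_j\succeq\kappa_1I$. Each update raises the largest eigenvalue by at most $\|\bar y_j\|^2/\tau_j\le36L^2$.

(3) With the same $a$, we have $\operatorname{tr}Q_{j+1}\ge\operatorname{tr}\Phi_{s_j}(Q_j)\ge\operatorname{tr}Q_j-1$. So $\operatorname{tr}(I-Q_k)\le p$, and $J=\{i:(B_k)_{ii}<\frac12\}$ has at most $2p$ elements. For $x\in\mathbb R^n$,
$$\|x\|_Q\le\sum_{i\in J}\sqrt{(B_k)_{ii}}\,|x_i|+\|x_{J^c}\|\le\sqrt{2p}\,\|x_J\|_{D_k}+\sqrt2\,\|x_{J^c}\|_{D_k}\le\sqrt{2p+2}\,\|x\|_{D_k}.\qquad\square$$

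## 4 Complexity Analysis of ManPQN

Throughout this section, $\ell=\min\{m,p\}$ and $\nu\in\{1,2\}$.

### 4.1 Upper Bound

Consider a run on a problem in $\mathcal P(L,\Delta)$ before it stops. Put
$$\lambda_k=\alpha_k\|V_k\|,\qquad\omega_k=\min\{1,\|V_k\|_{D_k}^2/\|V_k\|^2\}\ge\kappa_1.$$
Call step $k$ *short* if $\lambda_k^2\le\kappa_1$. Let $\rho_k=\min\{1,25p\,\omega_k\}$ for a short step, and $\rho_k=1$ otherwise.

**Lemma 4.1.** *For $0\le i\le k$, we have $\prod_{j=i}^k\rho_j\ge A^{-(k-i+1)-\min\{i,p\}}$.*

*Proof.* Apply Lemma 3.2(1) with $a=\max\{0,i-p\}$. Every factor there is at most $1$. So it suffices to prove $\|s_j\|_{Q_j}^2\le\rho_j\|s_j\|^2$ when $j\ge i$ and $\rho_j<1$. Such a step is short, so $\lambda_j\le\sqrt{\omega_j}<1$. By (2.1) and Lemma 3.2(3),
$$\|s_j\|\ge\tfrac12\lambda_j,\qquad\|s_j\|_{Q_j}\le2\sqrt{p\omega_j}\,\lambda_j+\tfrac12\lambda_j^2\le\tfrac52\sqrt{p\omega_j}\,\lambda_j.\qquad\square$$

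**Theorem 4.1.** *There is a constant $C$, depending only on $\sigma$ and $\gamma$, such that for every problem in $\mathcal P(L,\Delta)$ and every $0<\epsilon\le\sqrt{\sigma/2}\,(80L)^{-2p}$,*
$$N_\nu(\epsilon)\le(m+2)\Big(1+p^2(CL)^{\nu\ell+5}\frac{\Delta}{\epsilon^2}\Big).$$

*Proof.* The proof has three parts.

*Part (1): one step.* Let $\tilde\epsilon=\epsilon$ if $\nu=2$, and $\tilde\epsilon=\epsilon/\sqrt{\kappa_2}$ if $\nu=1$. Let $k<N_\nu(\epsilon)$. Then $\|V_k\|>\tilde\epsilon$ in the first case, and $\|V_k\|_{D_k}>\tilde\epsilon$ in the second. In both cases,
$$\|V_k\|_{D_k}^2\ge\omega_k^{\nu/2}\,\tilde\epsilon\,\max\{\tilde\epsilon,\|V_k\|\}.\tag{4.1}$$
Define
$$U=\frac{\tilde\epsilon^2}{2L},\quad G_k=\frac{F_{l(k)}-F_k}U,\quad\Gamma_k=\frac{F_{l(k)}-F_{k+1}}U,\quad\mu_k=\frac{\sigma\gamma}4\Big(\frac{\rho_k}{25p}\Big)^{\nu/2}.$$
We claim that
$$\Gamma_k\ge\mu_k^2\qquad\text{and}\qquad\Gamma_k\ge\mu_k\min\{1,\sqrt{G_k}\}.\tag{4.2}$$

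If the step is not short, (3.3) gives $U\Gamma_k\ge\frac\sigma2\kappa_1^2\ge\epsilon^2$, so $\Gamma_k\ge1$. Now let the step be short, so that $\mu_k\le\frac{\sigma\gamma}4\omega_k^{\nu/2}$. If $\alpha_k=1$, then (3.3) and (4.1) give $\Gamma_k\ge\mu_k$. Otherwise $\alpha_k/\gamma$ was rejected, and (3.4) and (4.1) yield
$$2L(\lambda_k/\gamma)^2\ge UG_k+\tfrac12(\lambda_k/\gamma)\,\omega_k^{\nu/2}\tilde\epsilon.$$
Thus $\lambda_k\ge\frac{\gamma\tilde\epsilon}{4L}\max\{\sqrt{G_k},\omega_k^{\nu/2}\}$. Combining this with $U\Gamma_k\ge\frac\sigma2\lambda_k\omega_k^{\nu/2}\tilde\epsilon$ proves (4.2).

*Part (2): a block of $m+2$ steps.* Fix $i$ with $i+m+2\le N_\nu(\epsilon)$, and put $E_k=(F_{l(i)}-F_k)/U$ for $k\ge i$. Then $E_k=x+G_k$ and $E_{k+1}=x+\Gamma_k$, where $x=(F_{l(i)}-F_{l(k)})/U\ge0$. If $G_k<1$, (4.2) gives
$$E_{k+1}^2\ge x\Gamma_k+\Gamma_k^2\ge\mu_k^2E_k.$$
If $G_k\ge1$, it gives $E_{k+1}\ge\mu_k$. So $E_{k+1}\ge\mu_k\min\{1,E_k\}^{1/2}$ in both cases.

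Starting from $E_{i+1}\ge\mu_i^2$, we obtain for $i<k\le i+m+1$
$$E_{k+1}\ge\prod_{j=i}^k\mu_j^{\vartheta_j},\qquad\vartheta_i=2^{i+1-k},\quad\vartheta_j=2^{j-k}\ \ (j>i).$$
The weights $\vartheta_j$ are nondecreasing, end with $1$, and sum to $2$. With $\vartheta_{i-1}=0$, Lemma 4.1 gives
$$\prod_{j=i}^k\rho_j^{\vartheta_j}=\prod_{t=i}^k\Big(\prod_{j=t}^k\rho_j\Big)^{\vartheta_t-\vartheta_{t-1}}\ge A^{-p-2}.$$
The same product is also at least $\prod_{j=i}^{i+m+1}\rho_j$. Put $c_*=(\sigma\gamma/4)^2(25p)^{-\nu}$. Minimizing over $k$, we get
$$F_{l(i)}-F_{l(i+m+2)}\ge c_*U\max\Big\{A^{-p-2},\ \prod_{j=i}^{i+m+1}\rho_j\Big\}^{\nu/2}.\tag{4.3}$$

*Part (3): summation.* Suppose $K(m+2)\le N_\nu(\epsilon)$. By Lemma 4.1 with $i=0$, the products of the $\rho_j$ over the first $K$ blocks have geometric mean at least $A^{-m-2}$. Summing (4.3) and using the arithmetic–geometric mean inequality gives
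$$\Delta\ge Kc_*U(80L)^{-\nu(\ell+2)}.$$
The quantity $1/(c_*U)$ is a constant multiple of $p^2L\epsilon^{-2}$ if $\nu=2$, and of $p^2L^3\epsilon^{-2}$ if $\nu=1$. The theorem follows. $\square$

### 4.2 Lower Bound

**Theorem 4.2.** *There are constants $c,L_0>0$, depending only on $\gamma$, with the following property. Let $\ell\ge4$, $L\ge L_0$, $0<\Delta\le L$, $r\ge1$ and $\nu\in\{1,2\}$. For every $\epsilon>0$ that is sufficiently small in terms of $m,p,L,\Delta,\sigma,\gamma$, there are a dimension $n$ and a problem in $\mathcal P(L,\Delta)$ with $h=0$ such that*
$$N_\nu(\epsilon)\ge(m+1)(cL)^{\nu(\ell-3)}\frac{\Delta}{\epsilon^2}.$$

The run will consist of cycles of $m+1$ steps. Most steps use vectors spread over many coordinates, on which the diagonal metric acts almost as the identity. Meanwhile the full matrix acquires a direction of exponentially small curvature. Two steps turn this direction into a coordinate axis, so that it appears in the diagonal. The test (3.3) then asks for almost no decrease, and the last step climbs back almost to the value at which the cycle began.

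We first describe one cycle in a Euclidean space. Let $C_0\ge1$ be a constant depending only on $\gamma$, fixed in the proof of the theorem, and put $L_0=21\cdot10^4C_0/\gamma$. Let $\alpha$ be the smallest power of $\gamma$ with $\alpha\ge21C_0/L$. Then $\alpha\le10^{-4}$. Put
$$q=\ell-2\ge2,\qquad\zeta=4\alpha,\qquad b=144\zeta^{2q-2}\le\alpha.$$
Three more parameters depend on $\nu$.

- If $\nu=2$, let $T=1$, $\alpha_\ell=1$ and $\eta=b$.
- If $\nu=1$, let $T=\sqrt{\alpha/b}$, let $\alpha_\ell$ be the smallest power of $\gamma$ with $\alpha_\ell T\ge\alpha$, and let $\eta=\alpha_\ell$.

In both cases $T\ge1$ and $bT^2\le\alpha$.

In the rest of this section, $k\in\{\ell-m,\dots,\ell\}$ denotes the position within a cycle. Let $\mathbf e,w_{\ell-m},\dots,w_{\ell+1}$ be orthonormal vectors, and put $v_k=w_k+w_{k+1}$. Let $\zeta_k=\zeta$ for $k<q$ and $\zeta_q=1$. Define scales by
$$a_q=a_\ell=1,\qquad(2+\zeta)a_k=(1+2\zeta_{k+1})a_{k+1}\ \ (0\le k<q),\qquad a_k=a_0\ \ (k<0).$$
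For a parameter $t\in[0,2bT]$, the model gradients, directions and stepsizes are as follows.

| position | $-\hat g_k$ | $\hat V_k$ | $\alpha_k$ |
|---|---|---|---|
| $k<0$ | $a_kw_k$ | $-\hat g_k$ | $\alpha$ |
| $0\le k<q$ | $a_k(v_{k+1}+\zeta v_k)$ | $-\hat g_k$ | $\alpha$ |
| $k=q$ | $v_{q+1}+v_q+\alpha\mathbf e$ | $v_{q+1}+v_q+\beta\mathbf e$ | $\alpha$ |
| $k=q+1$ | $a_{q+1}v_{q+1}$ | $-\hat g_k$ | $\alpha$ |
| $k=\ell$ | $(2-\nu)w_{\ell+1}+t\mathbf e$ | $(2-\nu)w_{\ell+1}+T\mathbf e$ | $\alpha_\ell$ |

Write $\hat s_k=\alpha_k\hat V_k$, $\hat y_k=\hat g_{k+1}-\hat g_k$ and $\hat\tau_k=\hat s_k^\top\hat y_k$. The two remaining numbers in the table are
$$\beta=\frac{\alpha}{1+\alpha^2/\hat\tau_{q-1}},\qquad a_{q+1}=\frac{3+\alpha\beta}2.$$

**Lemma 4.2.** *For every $t\in[0,2bT]$ the following hold.*

1. *$\hat y_k\perp v_{k+1}$ for $0\le k<q$, and $\hat y_q\perp v_{q+1}+\beta\mathbf e$.*
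2. *$\hat\tau_k>\frac14\|\hat s_k\|^2$ for $0\le k\le q+1$. Moreover $\alpha/2\le\beta\le\alpha$ and $\hat\tau_{q+1}\ge4\alpha$.*
3. *$2^{-q}\le a_k\le2$, and consecutive scales differ by a factor of at most $2$. Also $\|\hat g_k\|\le3a_k$, $\|\hat V_k\|\ge a_k$ and $\|\hat s_k\|\ge\alpha a_k$. If $\nu=1$, then $\|\hat g_k\|\ge a_k$.*
4. *$\alpha_k|\hat g_k^\top\hat V_k|$ is at most $7\alpha a_k^2$ for $k<\ell$, and at most $2\eta$ for $k=\ell$. For all $k$,*
$$\eta\le144\gamma^{-1}\zeta^{\nu(\ell-3)}\le10^4\gamma^{-1}\alpha a_k^2.\tag{4.4}$$

*Proof.* The product $v_i^\top v_j$ equals $2$, $1$ or $0$ according as $|i-j|$ is $0$, $1$ or larger. Hence for $0\le k<q$,
$$\hat y_k^\top v_{k+1}=(2+\zeta)a_k-(1+2\zeta_{k+1})a_{k+1}=0,\qquad\hat y_k^\top v_k=(1+2\zeta)a_k-\zeta_{k+1}a_{k+1}\ge\tfrac13a_k.$$
It follows that $\hat\tau_k\ge\frac43\alpha^2a_k^2$, while $\|\hat s_k\|^2\le3\alpha^2a_k^2$. Since $a_{q-1}=3/(2+\zeta)>1$, we get $\hat\tau_{q-1}\ge\alpha^2$ and the bounds on $\beta$.

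Next, $\hat y_q^\top(v_{q+1}+\beta\mathbf e)=3+\alpha\beta-2a_{q+1}=0$. So $\hat\tau_q=\alpha(3-a_{q+1})\ge\alpha$, while $\|\hat s_q\|^2\le7\alpha^2$. Also $\hat\tau_{q+1}=2\alpha a_{q+1}^2=\|\hat s_{q+1}\|^2/\alpha$. This proves (1) and (2).

Statement (3) and the first sentence of (4) are read from the table, using $t\le tT\le2bT^2\le2\alpha$. For (4.4), note that $\alpha_\ell\le\sqrt{\alpha b}/\gamma$ when $\nu=1$, and that $\zeta^{q-1}\le64\alpha4^{-q}$. $\square$

We now place these cycles on the unit sphere, which is the case $r=1$. Put
$$\theta=2^\ell\epsilon,\qquad K=\Big\lfloor\frac{\Delta}{L\alpha\eta\theta^2}\Big\rfloor.$$
Each cycle $j=0,\dots,K$ receives its own coordinate subspace $\mathcal H_j$ and its own copy of the model vectors. The vector $\mathbf e$ is a coordinate vector. Each $w_i$ is the normalized indicator of a separate set of $\lceil\theta^{-2}\rceil$ coordinates. The initial point $Z_0$ is the normalized indicator of one more such set.

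At a point $X_k$ in position $k$ of a cycle, we prescribe
$$g_k=\theta P_{X_k}\hat g_k.$$
We compute $V_k$ from (3.1) and (3.2), with this gradient and $h=0$, and move with the stepsize $\alpha_k$ of the table. Let $Z_j$ be the first point of cycle $j$. The construction ends at $Z_K$.

Below, $O(\cdot)$ hides constants that depend on $m,p,L,\gamma$, but not on $\theta$ or on the cycle. We always take $\theta$ sufficiently small.

**Lemma 4.3.** *The parameter $t$ can be chosen in each cycle so that all pairs satisfy (3.5) and $V_k=\theta\hat V_k+O(\theta^2)$ at every step.*

*Proof.* We use induction along the run. Earlier cycles will enter only through Lemma 3.2(2) and through their supports, so the constants do not grow from cycle to cycle.

Suppose the claim about directions holds for all steps before position $k$ of cycle $j$. A previous step of scale $a$ has $\|s\|\ge\alpha a\theta/2$. The next scale is at most $2a$, also at the end of a cycle, so $\|y\|\le9a\theta$. As $18/\alpha\le3L$, all available pairs satisfy (3.5).

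Hence Lemma 3.2(2) applies. The difference $B_k-I$ is a sum of at most $2p$ rank-one matrices of norm at most $\kappa_2$. The Frobenius norm of $D_k^{-1}-I$ is therefore at most $2p\kappa_2/\kappa_1$, and
$$\|D_k^{-1}x-x\|=O(\|x\|_\infty).\tag{4.5}$$
Solving (3.2) gives
$$V_k=-\theta D_k^{-1}\hat g_k+\varsigma D_k^{-1}X_k,\qquad\varsigma=\theta\frac{X_k^\top D_k^{-1}\hat g_k}{X_k^\top D_k^{-1}X_k}.\tag{4.6}$$
In particular, a coordinate outside the support of $Z_0$ stays zero until it has occurred in some $\hat g$. So the component of $X_k$ in $\mathcal H_j$ is $O(\theta)$. It follows that $\varsigma=O(\theta^2)$ and $g_k=\theta\hat g_k+O(\theta^2)$.

For the earlier positions $i$ of this cycle we thus have $s_i=\theta\hat s_i+O(\theta^2)$ and $y_i=\theta\hat y_i+O(\theta^2)$. By Lemma 4.2(2), those with $i\ge0$ are not damped. It remains to prove $-D_k^{-1}\hat g_k=\hat V_k+O(\theta)$. Since $\|w_i\|_\infty\le\theta$, (4.5) settles everything except the $\mathbf e$-coordinate for $k=q$ and $k=\ell$.

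Let $k=q$. Among the stored vectors, only $y_{q-1}$ has a nonzero $\mathbf e$-coordinate, and it equals $-\theta\alpha$. Hence
$$\mathbf e^\top B_q\mathbf e=1+\alpha^2/\hat\tau_{q-1}+O(\theta),$$
and the claim follows from the definition of $\beta$.

Let $k=\ell$. Since $p\ge\ell$, the recursion for $B_\ell$ ends with the pairs in positions $0,\dots,\ell-1$. Denote its last matrices by $B^{(0)},\dots,B^{(\ell)}=B_\ell$. By (3.6), for a fixed model vector $x$ and a fixed scalar $\lambda$,
$$\|x\|_{B^{(i+1)}}^2\le\|x-\lambda\hat s_i\|_{B^{(i)}}^2+(\hat y_i^\top x)^2/\hat\tau_i+O(\theta).\tag{4.7}$$

Let $u$ be the component of $v_1$ orthogonal to $\hat s_0$. Then $\|u\|^2\le\|\zeta v_0\|^2=2\zeta^2$. The vector $u$ is orthogonal to all iterates and gradients up to position $0$ of this cycle, so $B^{(0)}u=u$. Now apply (4.7) and Lemma 4.2(1) repeatedly. Up to terms $O(\theta)$,
$$\begin{aligned}
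\|v_1\|^2_{B^{(1)}}&\le2\zeta^2,\\
\|v_{i+1}\|^2_{B^{(i+1)}}&\le\zeta^2\|v_i\|^2_{B^{(i)}}\qquad(1\le i<q),\\
\|v_{q+1}+\beta\mathbf e\|^2_{B^{(q+1)}}&\le\|v_q\|^2_{B^{(q)}},\\
\|\mathbf e\|^2_{B^{(\ell)}}&\le\beta^{-2}\|v_{q+1}+\beta\mathbf e\|^2_{B^{(q+1)}}+t^2/(4\alpha).
\end{aligned}$$
Since $2\beta^{-2}\zeta^{2q}\le128\zeta^{2q-2}<b$, the entry $d(t)=\mathbf e^\top B_\ell\mathbf e$ satisfies
$$0<d(t)\le b+t^2/(4\alpha)\qquad(0\le t\le2bT).$$
The continuous function $t/d(t)$ vanishes at $0$. It is at least $T$ at $t=2bT$, because $bT^2\le\alpha$. Choose $t$ with $t/d(t)=T$. $\square$

The *data points* of a cycle are its iterates $X_k$ and the trial points that the line search must reject. The latter are the points $\mathbf R_{X_k}(\gamma^iV_k)$ with $i\ge0$ and $\gamma^i>\alpha_k$. In cycle $K$ we keep only $Z_K$. Give an iterate the radius $\varrho(X_k)=\alpha a_k\theta$, and give a rejected point the radius $0$. Put $\varphi_j=-j\eta\theta^2$.

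**Lemma 4.4.** *There is a constant $C_1$, depending only on $\gamma$, such that any two of the listed data points $z,z'$, from cycles $j\le j'$, satisfy*
$$\varrho(z)^2+\varrho(z')^2+\alpha|\varphi_j-\varphi_{j'}|\le C_1\|z-z'\|^2.$$

*Proof.* We consider two cases.

(i) *$j'\le j+1$.* By Lemma 4.3, the points have the form $Z_j+\theta\hat z+O(\theta^2)$, where $\hat z$ is the corresponding point of the flat path with steps $\hat s_k$. We show that a flat iterate $x$ in position $k$ has distance at least $(1-\gamma)\alpha a_k/8$ from every other flat data point $x'$. Note that all steps have nonnegative entries.

If $x'$ is produced by the step from $x$ or by a later step, then $x'-x\ge\hat s_k$ entrywise, which suffices. Otherwise $x'$ is the starting point or a rejected point of an earlier step. If that step ends at $x$, the distance is at least $1-\gamma$ times its length, which also suffices.

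In the remaining case, consider the steps strictly between that step and $x$. Each step in a position $i\le q$ has coefficient $\alpha a_i$ on a vector that no earlier step uses. This vector is $w_i$ if $i<0$, and $w_{i+2}$ otherwise. If such a step lies in between, take the last one. It is among the three steps preceding $x$, so $\|x-x'\|\ge\alpha a_i\ge\alpha a_k/8$.

If there is no such step, $x'$ belongs to the step in position $q$ or $q+1$. For position $q$, the vector $w_{q+2}-w_q$ is orthogonal to $\hat s_q$ and $\hat s_\ell$, and has product $\alpha a_{q+1}$ with $\hat s_{q+1}$. For position $q+1$, we have $\mathbf e^\top(x-x')=\alpha_\ell T$. In both situations $\|x-x'\|\ge\alpha\ge\alpha a_k/2$.

This bounds the two radii. If $j'=j+1$, the flat distance is at least $(1-\gamma)\alpha2^{-q}/8$ for every pair. Indeed, when both points are rejected points, only the later one has a component in $\mathcal H_{j'}$, and its norm is at least $\alpha2^{-q}$. The proof of (4.4) gives $\eta\le10^4\gamma^{-1}\alpha4^{-q}$, which bounds the term $\alpha\eta\theta^2$.

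(ii) *$j'\ge j+2$.* By (4.6), each step multiplies every coordinate outside the current cycle's subspace by $1+O(\theta^2)$. There are $O(\theta^{-2})$ steps, so $\|X\|_\infty=O(\theta)$ along the whole run. By (4.5), the term $\varsigma D_k^{-1}X_k$ in (4.6) is then $\varsigma X_k+O(\theta^3)$. Consequently
$$Z_{i+1}=\pi_iZ_i+\xi_i+O(\theta^3),$$
where $\pi_i$ is a scalar, $\xi_i\in\mathcal H_i$ and $Z_i\perp\mathcal H_i$. Since $\|\hat s_q\|\ge\sqrt6\alpha$, we have $\|\xi_i\|\ge2\alpha\theta$. Thus $\pi_i^2\le1-4\alpha^2\theta^2+O(\theta^3)$.

Let $\Pi$ be the projection onto $\bigoplus_{i>j}\mathcal H_i$, and put $u_i=\|\Pi Z_i\|^2$. For $i>j$ we obtain
$$1-u_{i+1}\le(1-4\alpha^2\theta^2)(1-u_i)+\alpha^2\theta^2.$$
By induction, $u_i\ge\min\{\frac12,(i-j-1)\alpha^2\theta^2\}$. As $\Pi z=0$ and $\|\Pi z'\|^2\ge u_{j'}/2$,
$$\|z-z'\|^2\ge\tfrac14\min\{1,(j'-j)\alpha^2\theta^2\}.$$
The radii are at most $2\alpha\theta$. The term $\alpha|\varphi_j-\varphi_{j'}|$ is at most $1$ by the choice of $K$, and at most $4\cdot10^4\gamma^{-1}(j'-j)\alpha^2\theta^2$ by (4.4). This completes the proof. $\square$

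*Proof of Theorem 4.2.* We first take $r=1$. Assign values and gradients to the data points of cycle $j$ as follows.

- The first point $Z_j$ has value $\varphi_j$.
- The iterate $X_{k+1}$, for $k<\ell$, has value $\varphi_{j+1}-4\alpha a_k^2\theta^2$.
- Every iterate has the gradient prescribed above.
- Every rejected point has value $\varphi_j$ and gradient $0$.

By Lemma 4.2, the gradient at a data point $z$ has norm at most $3\varrho(z)/\alpha$. Its value differs from $\varphi_j$ by at most $(16+10^4/\gamma)\varrho(z)^2/\alpha$. Lemma 4.4 therefore gives (2.2) with $\Lambda=C_0/\alpha$, for a constant $C_0\ge1$ determined by $C_1$ and $\gamma$. This is how we fix $C_0$. There is no circularity, since $C_1$ does not depend on $\alpha$ or $L$.

As $C_0/\alpha\le L/21$, Proposition 2.1 provides an interpolant $f$ with $(L/3)$-Lipschitz gradient. It satisfies
$$f(Z_0)-\min f\le K\eta\theta^2+O(\theta^2)\le\Delta/21+O(\theta^2)<\Delta.$$
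On the unit ball, $\|\nabla f\|\le2L/3+O(\theta)<L$. So the problem belongs to $\mathcal P(L,\Delta)$.

We check that ManPQN, started at $Z_0$, follows the constructed run. The prescribed gradients are tangent, so they are also the Riemannian gradients. During cycle $j$, the last $m+1$ iterates include $Z_j$ and no other first point. The remaining ones have values below $\varphi_j$. Hence the reference value in (3.3) is $\varphi_j$, and every point designated as rejected strictly violates (3.3). On the other hand,
$$\|V_k\|_{D_k}^2=-g_k^\top V_k=\theta^2|\hat g_k^\top\hat V_k|+O(\theta^3).$$
By Lemma 4.2(4) and $\sigma<1$, the stepsize $\alpha_k$ strictly satisfies (3.3).

By Lemma 4.2(3), the quantity in the stopping test is at least $2^{-q-1}\theta=2\epsilon$ during the first $K$ cycles. Therefore
$$N_\nu(\epsilon)\ge(m+1)K\ge\frac{(m+1)\Delta}{2L\alpha\,\eta\,4^\ell\epsilon^2}.$$
Here $L\alpha\le21C_0/\gamma$, and $\eta\le144\gamma^{-1}(84C_0/(\gamma L))^{\nu(\ell-3)}$ by (4.4). Since $\ell\le4(\ell-3)$, the remaining factors can be absorbed into $c^{\nu(\ell-3)}$.

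For $r\ge2$, add $r-1$ rows and let the objective be $f$ applied to the original entries of the first column. Start at the block diagonal matrix $\operatorname{diag}(Z_0,I_{r-1})$. In (3.2), both the objective and the tangent constraint separate the upper left block from the other blocks, and the other blocks of the minimizer vanish. The retraction and (3.1) preserve the block form, so the run is unchanged. $\square$

**Remark 1.** The run is finite, and all line search and stopping tests are decided by strict inequalities. The maps (3.1) and (3.2) depend continuously on their data. Hence Theorem 4.2 remains true with $f\in C^\infty$, by mollification. It also remains true with $h(X)=\mu\|X\|_1$, for all $\mu>0$ that are small enough for the given instance.

## 5 Conclusion and Future Work

For large $L$ and as $\epsilon\to0$, we have determined the exponent of $L$ in the dimension-free complexity of ManPQN up to an additive constant. It is $2\min\{m,p\}$ for the step test and $\min\{m,p\}$ for the residual test. Exponential growth of the coefficient of $\Delta\epsilon^{-2}$ needs both memories: if either is fixed, the coefficient is bounded by a polynomial in the other.

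The lower bound requires the initial LBFGS matrix to underestimate the Lipschitz constant by a large factor. It also uses a specially constructed objective in high dimension, so it does not conflict with the good performance reported in [14]. We do not know whether the same behaviour occurs in fixed dimension or for quadratic $f$. The exact additive constant in the exponent, and the need for the factor $p^2$ when $p\gg m$, are also open.
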